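\documentclass{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}[1]{(\mathrm B_{#1})}

\title{Universal Approximation of Nonlinear Operators and Their Derivatives:\\ A Characterization and the Critical Type $2k/(k+1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the Banach spaces $X$ on which Hornik's weighted Sobolev Universal Approximation Theorem (UAT) holds for nonlinear operators. Errors are measured in de Feo's Bastiani--Sobolev norms with independent, identically distributed directions. Encoder-Decoder Architectures approximate every $C^k$ operator of finite norm, for all measures and all output spaces, if and only if $X$ has the Approximation Property and its finite-dimensional subspaces carry bump functions whose derivatives are uniformly bounded on average. The second condition is automatic for $k=1$. For $k\ge2$ and mean-square (Hilbert--Schmidt) norms, Rademacher type larger than $2k/(k+1)$ is sufficient for it and type $2k/(k+1)$ is necessary. Both behaviours occur at the critical type. We also find the exact range of validity on $L^s$. On $C(\Omega)$, the input space of DeepONets, the theorem holds for $k=1$ and fails for every $k\geq2$. Gaussian directions restore it in all orders.
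\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Main Results}
Let $X,Y$ be real Banach spaces, $k\ge1$ and $1\le p,r<\infty$. A map $F:X\to Y$ belongs to the Bastiani class $C^k_B(X,Y)$ if its iterated directional derivatives $D^iF(x)(h^1,\dots,h^i)$, $0\le i\le k$, exist and are jointly continuous. Given a finite input measure $\nu$ on $X$ and a probability measure $\xi$ of directions with finite $r$-th moment, de Feo \cite{deFeo} introduced the weighted Bastiani--Sobolev (semi)norm
\begin{equation}\label{eq:norm}
\Big(\sum_{i=0}^k\int_X\Big(\int_{X^i}|D^iF(x)(h^1,\dots,h^i)|^r\,d\xi^{\otimes i}\Big)^{p/r}d\nu(x)\Big)^{1/p}.
\end{equation}
We write $C^{k;p,r}_{\nu,\xi}(X,Y)$ for the space of \emph{all} $F\in C^k_B(X,Y)$ for which \eqref{eq:norm} is finite. It is the ambient space $C^{k;p,r}_{B,\nu,\eta}(X,Y)$ of \cite{deFeo}, with $\eta=\xi^{\otimes k}$.

\paragraph{The problem.} In finite dimensions, neural networks are dense in this whole space, by Hornik's theorem \cite[Theorem 4]{Hornik}. In Banach spaces, \cite[Theorem 4.14]{deFeo} gives density of Encoder-Decoder Architectures (EDAs) in a subspace, which is defined as the closure of the cylindrical maps. We ask when that subspace is everything. Call $X$ \emph{$(k,r)$-universal} if
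\[
\textit{EDAs are dense in }C^{k;p,r}_{\nu,\xi}(X,Y)\textit{ for all }Y,\ p,\ \nu,\ \xi .
\]

\paragraph{Universal Approximation is characterized.} Theorem \ref{th:main} states that $X$ is $(k,r)$-universal if and only if it has the Approximation Property (AP) and an \emph{averaged bump property} $\B{k,r}$. The latter involves only finite-dimensional subspaces of $X$, and it always holds for $k=1$. The theorem requires no separability, no Bounded Approximation Property (BAP), no condition on $Y$, no moments of $\nu$, and no growth or boundedness condition on $F$.

\paragraph{Higher derivatives depend on the Rademacher type.} The case $r=2$ includes the Hilbert--Schmidt losses of Derivative-Informed Operator Learning (DIOL). If $X$ has AP, then (Theorem \ref{th:type})
\[
X\text{ has some type }q>\tfrac{2k}{k+1}\quad\Longrightarrow\quad X\text{ is }(k,2)\text{-universal}\quad\Longrightarrow\quad X\text{ has type }\tfrac{2k}{k+1}.
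\]
For $k\ge2$ neither implication can be reversed.

\paragraph{Function spaces.} Put
\[
q_{k,r}:=\frac{kr}{k+r-1},\qquad\text{so that }q_{k,2}=\frac{2k}{k+1}.
\]
An infinite-dimensional $L^s$ space, $1\le s<\infty$, is $(k,r)$-universal exactly when $s\ge q_{k,r}$ or $s$ is an even integer. For infinite compact $\Omega$, the space $C(\Omega)$ is $(k,r)$-universal exactly when $k=1$ (Theorem \ref{th:spaces}). If $\xi$ is Gaussian, AP alone suffices in every order (Theorem \ref{th:gauss}).

\subsection{Relation to the State of the Art}
\paragraph{Bastiani--Sobolev spaces.} The closest results are the membership criteria of \cite{deFeo}.
\begin{itemize}
\item \cite[Corollary 4.16]{deFeo} assumes that $X,Y$ are separable with BAP, that the derivatives of $F$ grow polynomially, and that $\nu$ has matching moments.
\item \cite[Corollary 4.17]{deFeo} keeps the hypotheses on $X,Y$. It assumes that the derivatives of $F$ are bounded on bounded sets, together with a density hypothesis \cite[Assumption D.6]{deFeo}. That hypothesis is verified there when $X$ has a bump function with $k$ derivatives bounded in operator norm.
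\item \cite[Theorem D.10]{deFeo} identifies the closure with the ambient space when $\nu=\xi$ is Gaussian, $r=2$ and $Y$ is a Hilbert space.
\item \cite[Example D.16]{deFeo} shows that AP is necessary.
\end{itemize}
The obstruction found here is of a different kind: it occurs for scalar maps on spaces with a Schauder basis. The paper \cite{deFeo} also allows dependent directions, which we do not treat.

\paragraph{Other approximation theorems for derivatives.} On Hilbert spaces, \cite{Luo} treats Gaussian Sobolev spaces, \cite{Yao} treats $k=1$ for Fourier Neural Operators, and \cite{Cohen} treats $k=2$ under polynomial growth. For the $C^k_B$ compact-open topology, AP is the exact condition \cite{OP,deFeo}; this line of results goes back to \cite{PG,Llavona}. Schmocker and Teichmann \cite{ST} prove weighted Nachbin theorems and UATs with derivatives, using BAP in infinite dimensions. First-order density in energy on weighted Banach spaces is studied in \cite{Pasqualetto}. We know of no earlier result that relates Sobolev Universal Approximation to type.

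\paragraph{Methods.} Smoothing by Gaussian convolution is classical \cite{Goodman,Bogachev}, as are compactly supported Sobolev cutoffs; see \cite{Bogachev,Pugachev}. Smooth approximation of maximum norms is a standard tool for limit theorems \cite{Bentkus}. We combine such smoothing with Dudley's chaining \cite{Dudley} and the entropy bound of Mendelson and Vershynin \cite{MV}, using a separate Gaussian variable at each level of the chain. Our lower bounds use Lindeberg's moment matching. They are averaged counterparts of the theorems of Kurzweil \cite{Kurzweil} and Bonic--Frampton \cite{BF} on smooth bumps in $L^s$.

\paragraph{Outline.} Section \ref{sec:EDA} recalls the architectures. Section \ref{sec:UAT} states the theorems, and Section \ref{sec:training} interprets them for training. Appendix \ref{app:basic} fixes notation, Appendix \ref{app:bump} studies averaged bump functions, and Appendix \ref{app:proofs} proves the UATs.

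\section{Encoder-Decoder Architectures and Classical Examples}\label{sec:EDA}
A \emph{cylindrical map} has the form $\mathcal D\circ f\circ\mathcal E$, where $\mathcal E\in\mathcal L(X,\R^N)$, $\mathcal D\in\mathcal L(\R^{N'},Y)$ and $f\in C^k(\R^N,\R^{N'})$. We write $C^k_{b,Cyl}(X,Y)$ for those with $f\in C^k_b$, that is, with $f,Df,\dots,D^kf$ bounded. An EDA is a cylindrical map in which $f$ belongs to a given class of $C^k$ networks. The following assumption is in force throughout.

\begin{assumption}\label{ass:net}
For all $N,N',p$ and every finite measure $\nu'$ on $\R^N$, each $f\in C^k_b(\R^N,\R^{N'})$ is a limit of networks in the seminorm $(\sum_{i\le k}\int\|D^if\|^pd\nu')^{1/p}$.
\end{assumption}
By \cite[Theorem 4]{Hornik}, this holds for networks with one hidden layer and a nonconstant activation in $C^k_b(\R)$. Density of EDAs always refers to those of finite norm.

\begin{lemma}\label{lem:EDA}
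In $C^{k;p,r}_{\nu,\xi}(X,Y)$, the EDAs, the cylindrical maps of finite norm, and $C^k_{b,Cyl}(X,Y)$ have the same closure. The closure of the EDAs does not change if the components of $\mathcal E$ are restricted to a linear subspace $\Gamma\subset X^*$ separating points, and the columns of $\mathcal D$ to a dense subset of $Y$.
\end{lemma}
The proof is in Appendix \ref{app:proofs}. Taking for $\Gamma$ the span of the point evaluations on $C(\Omega)$ covers DeepONets. Taking the span of the coordinate functionals of a basis covers Deep-H-ONets and Schauder Operator Nets; see \cite[Section 3]{deFeo}.

\section{Universal Approximation Theorems}\label{sec:UAT}
All measures are Radon. Let $\mathcal P_r(X)$ be the set of probability measures with $m_r(\xi):=(\int|h|^rd\xi)^{1/r}<\infty$. For a bounded $i$-linear map $L$ and for $F\in C^k_B(X,Y)$, put
\[
\|L\|_{\xi,r}:=\|L\|_{L^r(\xi^{\otimes i};Y)},\qquad [F]_\xi(x):=\sum_{i=0}^k\frac1{i!}\|D^iF(x)\|_{\xi,r},
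\]
where the term $i=0$ is $|F(x)|$. The seminorm \eqref{eq:norm} is equivalent to $\|[F]_\xi\|_{L^p(\nu)}$, which we use from now on.

\begin{definition}[Averaged bump property]
Let $E$ be a finite-dimensional normed space, $\xi\in\mathcal P_r(E)$ and $R>1$. An \emph{$(R,M)$-bump for $(E,\xi)$} is a function $b\in C^k(E,[0,1])$ such that
\[
b(x)=1\ \text{ for }|x|\le1,\qquad b(x)=0\ \text{ for }|x|\ge R,\qquad \sup_E\,[b]_\xi\le M.
\]
The space $X$ has property $\B{k,r}$ if there are $R,M$ such that an $(R,M)$-bump exists for every finite-dimensional subspace $E\subset X$ and every $\xi\in\mathcal P_r(E)$ with $m_r(\xi)\le1$.
\end{definition}
The bump may depend on $\xi$. The proofs of the theorems below are given in Appendix \ref{app:proofs}.

\subsection{Universal Approximation Fails without Averaged Bumps}
\begin{theorem}\label{th:fail}
Suppose that $X$ fails $\B{k,r}$. Then there are a compactly supported $\xi\in\mathcal P_r(X)$, a finite measure $\nu$ with moments of all orders, and a $C^\infty$ function $F:X\to[0,1]$ with the following properties.
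\begin{enumerate}[(i)]
\item Each derivative of $F$ is bounded on bounded sets.
\item $F$ is constant near $\nu$-almost every point. In particular, $F\in C^{k;p,r}_{\nu,\xi}(X,\R)$ for all $p$.
\item $\int_X[F-G]_\xi\,d\nu\ge1$ for every $G\in C^k_B(X,\R)$ such that $[G]_\xi$ is bounded.
\end{enumerate}
Consequently, for every $p$ and every $Y\ne\{0\}$, EDAs are not dense in $C^{k;p,r}_{\nu,\xi}(X,Y)$.
\end{theorem}

\begin{remark}
Take $p=r$ and $\mu=\nu\otimes\xi^{\otimes k}$. Then $F$ belongs to the space $\widetilde C^{k;p}_{B,\mu}$ of \cite{deFeo}. Theorem \ref{th:fail} applies to $\ell^1$ and $C[0,1]$ when $k\ge2$ (Proposition \ref{prop:no}). Hence the density hypothesis in \cite[Corollary 4.17]{deFeo} cannot be dropped.
\end{remark}

\subsection{Universal Approximation in the Full Weighted Bastiani--Sobolev Space}
\begin{theorem}[Characterization]\label{th:main}
Let $X$ be a Banach space, $k\ge1$ and $1\le r<\infty$. The following are equivalent.
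\begin{enumerate}[(a)]
\item $X$ has AP and $\B{k,r}$.
\item $X$ is $(k,r)$-universal: EDAs are dense in $C^{k;p,r}_{\nu,\xi}(X,Y)$ for every Banach space $Y$, every $1\le p<\infty$, every finite measure $\nu$ and every $\xi\in\mathcal P_r(X)$.
\item For some $p$, EDAs are dense in $C^{k;p,r}_{\nu,\xi}(X,X)$ for every finite measure $\nu$ and every $\xi\in\mathcal P_r(X)$.
\end{enumerate}
For $k=1$, these conditions are equivalent to AP.
\end{theorem}

\begin{theorem}[The critical type]\label{th:type}
Let $X$ have AP and let $k\ge2$.
\begin{enumerate}[(i)]
\item If $X$ has type $q$ for some $q>2k/(k+1)$, then $X$ is $(k,r)$-universal for $1\le r\le2$.
\item If $X$ is $(k,r)$-universal and $q_{k,r}<2$, then $X$ has type $q_{k,r}$.
\item Let $q=2k/(k+1)$. Then $L^q(0,1)$ is $(k,2)$-universal. The Lorentz space $L^{q,4}(0,1)$, which also has AP and type $q$, is not.
\end{enumerate}
In particular, a Banach space is $(k,2)$-universal for every $k$ if and only if it has AP and has type $q$ for every $q<2$.
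\end{theorem}

\subsection{Function Spaces and Gaussian Directions}
\begin{theorem}\label{th:spaces}
Let $k\ge1$ and $1\le r,s<\infty$.
\begin{enumerate}[(i)]
\item An infinite-dimensional $L^s$ space is $(k,r)$-universal if and only if $s\ge q_{k,r}$ or $s$ is an even integer. In that case, so is each of its closed subspaces with AP.
\item If $\Omega$ is an infinite compact Hausdorff space, then $C(\Omega)$ is $(k,r)$-universal if and only if $k=1$.
\end{enumerate}
\end{theorem}
For example, Hilbert spaces are $(k,r)$-universal for all $k,r$. The Sobolev spaces $W^{m,s}(\mathbb T^d)$, $2\le s<\infty$, are $(k,2)$-universal for all $k$. So is $L^3(0,1)$, although it has no three times continuously Fr\'echet differentiable bump function \cite{BF}.

\begin{theorem}[Gaussian directions]\label{th:gauss}
Let $X$ have AP and let $\gamma$ be a centered Gaussian measure on $X$. Then EDAs are dense in $C^{k;p,r}_{\nu,\gamma}(X,Y)$ for all $k,p,r$, every Banach space $Y$ and every finite measure $\nu$.
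\end{theorem}

\section{Consequences for Bastiani--Sobolev Training}\label{sec:training}
In the training scheme of \cite[Section 5]{deFeo}, the derivatives of the target and of the surrogate are compared along sampled directions. With independent directions and $p=r$, the population loss is the $p$-th power of \eqref{eq:norm}, evaluated at the error. Theorem \ref{th:main} says exactly on which input spaces its infimum is always zero. For DeepONets, it is zero under first-order training with any direction law in $\mathcal P_r$, and under training of any order with Gaussian directions. With second derivatives and an unfavourable direction law, it can be positive for a smooth bounded scalar target, whatever the number of sensors and the size of the networks.

\appendix
\section{Basic notations}\label{app:basic}
The space $X$ has AP if its identity is a limit of finite-rank operators, uniformly on compact sets. It has type $q\in[1,2]$ if $\E|\sum\varepsilon_jx_j|\le C(\sum|x_j|^q)^{1/q}$ for all finite families, where the $\varepsilon_j$ are independent random signs. We write $B_E$ for the closed unit ball, $q'$ for the conjugate exponent, and $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm of a tensor.

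\subsection{$L^r_\xi$-norms on multilinear operators}
For $F\in C^k_B$, the function $[F]_\xi$ is continuous, by the Banach--Steinhaus theorem and dominated convergence. Since the directions are independent with the same law, the Leibniz and chain rules give
\begin{gather}
[\chi F]_\xi\le[\chi]_\xi[F]_\xi,\qquad [F\circ T]_\xi=[F]_{T_\#\xi}\circ T,\label{eq:leibniz}\\
[\psi\circ f]_\xi(x)\le C_k\|\psi\|_{C^k_b}\Big(1+\max_{1\le i\le k}\|D^if(x)\|_{\xi,r}\Big)^k,\label{eq:chain}
\end{gather}
for scalar $\chi,f$, bounded linear $T$, and $\psi\in C^k_b(\R)$.

\begin{lemma}\label{lem:reweight}
Let $\xi\in\mathcal P_r(X)$. Without changing any of the seminorms $\|\cdot\|_{\xi,r}$, one can replace $\xi$ by a probability measure on the sphere of radius $m_r(\xi)$, and also by one supported in a compact set $K_\xi$. In particular, $\|L\|_{\xi,r}\le\sup_{K_\xi^i}|L|$.
\end{lemma}
\begin{proof}
Assume $m_r(\xi)>0$. Let $w\ge0$ be Borel, positive $\xi$-a.e.\ on $X\setminus\{0\}$, with $\int w^rd\xi=1$. By homogeneity, the image of $w^r\xi$ under $h\mapsto h/w(h)$ defines the same seminorms. The choice $w(h)=|h|/m_r(\xi)$ proves the first claim. If $\xi$ lives on a sphere, take increasing compact subsets $C_n$ of that sphere with $\xi(X\setminus C_n)\le4^{-rn}$, where $C_0=\emptyset$. Let $w=c2^n$ on $C_n\setminus C_{n-1}$, with $c$ a normalizing constant. The new measure is carried by the compact set $\{0\}\cup\bigcup_nc^{-1}2^{-n}C_n$.
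\end{proof}

\subsection{Known results}
\begin{theorem}[{\cite[Theorem 4.6(i)]{deFeo}, \cite[Theorem 1.2]{OP}}]\label{th:co}
Let $X$ have AP, let $F\in C^k_B(X,Y)$, let $K,K'\subset X$ be compact and let $\epsilon>0$. There is a cylindrical map $G$ with $|D^i(F-G)(x)(h^1,\dots,h^i)|\le\epsilon$ for all $x\in K$, $h^j\in K'$ and $0\le i\le k$.
\end{theorem}

A class $T$ of functions \emph{$\epsilon$-shatters} points $x_1,\dots,x_n$ if there are numbers $c_j$ such that, for each $J\subset\{1,\dots,n\}$, some $t\in T$ satisfies $t(x_j)\le c_j$ for $j\in J$ and $t(x_j)\ge c_j+\epsilon$ for $j\notin J$. Let $\mathrm{vc}(T,\epsilon)$ be the largest such $n$.

\begin{theorem}[{\cite[Theorem 1]{MV}}]\label{th:MV}
There are absolute constants $C,c>0$ with the following property. If $T$ is a class of functions bounded by $1$, $\xi$ is a probability measure and $0<\epsilon<1$, then $T$ contains an $\epsilon$-net for the $L^2(\xi)$ distance with at most $(2/\epsilon)^{C\,\mathrm{vc}(T,c\epsilon)}$ elements.
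\end{theorem}

Finally, let $g$ be a standard Gaussian vector in $\R^n$, let $\Phi:\R^n\to\R^d$ be bounded and measurable, and put $u(z)=\E\Phi(z+g)$. Then
\begin{equation}\label{eq:hermite}
\|D^ju(z)\|_{HS}\le\sqrt{j!}\,\sup|\Phi|,\qquad j\ge0 .
\end{equation}
Indeed, $\partial^\alpha u(z)=\E[\Phi(z+g)H_\alpha(g)]$, the normalized Hermite polynomials $H_\alpha/\sqrt{\alpha!}$ are orthonormal, and $\|D^ju\|_{HS}^2=\sum_{|\alpha|=j}\frac{j!}{\alpha!}|\partial^\alpha u|^2$. So \eqref{eq:hermite} follows from Bessel's inequality.

\section{Averaged bump functions on Banach spaces}\label{app:bump}
\subsection{Elementary properties}
\begin{lemma}\label{lem:elem}
\begin{enumerate}[(i)]
\item $\B{k,r}$ passes to subspaces. It implies $\B{k_0,r_0}$ for $k_0\le k$ and $r_0\le r$.
\item Every Banach space has $\B{1,r}$.
\item If a closed subspace $Z\subset X$ of finite codimension has $\B{k,r}$, then so does $X$.
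\end{enumerate}
\end{lemma}
\begin{proof}
(i) Only the change of $r$ needs an argument. By Lemma \ref{lem:reweight} with exponent $r_0$, we may assume that $\xi$ lives on $B_E$. Then $m_r(\xi)\le1$ and $\|\cdot\|_{\xi,r_0}\le\|\cdot\|_{\xi,r}$.

(ii) Convolve the $1$-Lipschitz function $\min\{1,(3-|x|)_+\}$ with a smooth probability density supported in $B_E$.

(iii) Let $P$ be a bounded projection onto $Z$, let $Q=I-P$ and $c=1+\|P\|$. Fix a smooth compactly supported function $b_0:Q(X)\to[0,1]$ equal to $1$ on the unit ball. Given $(E,\xi)$, let $b_1$ be a bump for $(P(E),(P/c)_\#\xi)$. By \eqref{eq:leibniz}, $b_1(Px/c)\,b_0(Qx/c)$ is a bump for $(E,\xi)$, with constants independent of $(E,\xi)$.
\end{proof}

\subsection{Existence of averaged bumps}
In this subsection, constants $C$ do not depend on $E$ or on the measure of directions.

\begin{proposition}\label{prop:type}
If $k\ge2$ and $X$ has type $q>2k/(k+1)$, then $X$ has $\B{k,2}$.
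\end{proposition}
\begin{proof}
We have $2\le q'<2k/(k-1)$, so we can fix $s>q'$ and $a>0$ with
\begin{equation}\label{eq:a}
\frac s2-1<a<\frac1{k-1}.
\end{equation}
Let $(E,\xi)$ be given, with $E\ne\{0\}$. By Lemma \ref{lem:reweight}, assume that $\xi$ lives on $B_E$. Choose a finite set $T\subset B_{E^*}$ with $\max_{t\in T}t(x)\ge|x|/2$ on $E$.

\emph{Step 1: entropy.} Suppose that $T$ $\epsilon$-shatters $x_1,\dots,x_n\in B_E$. For every choice of signs there are $t,t'\in T$ with $\varepsilon_j(t-t')(x_j)\ge\epsilon$ for all $j$. Hence $|\sum\varepsilon_jx_j|\ge n\epsilon/2$, and type $q$ gives $n\le C\epsilon^{-q'}$. By Theorem \ref{th:MV}, for each $m\geq1$ the set $T$ contains a $2^{-m}$-net in $L^2(\xi)$ with at most $\exp(C2^{ms})$ elements.

Choose $\phi_1,\dots,\phi_d\in E^*$ forming an orthonormal basis of the image of $E^*$ in $L^2(\xi)$. Put $Uh=(\phi_j(h))_j\in\R^d$, and let $\hat t\in\R^d$ be the coordinate vector of $t$. Then $t(h)=\langle\hat t,Uh\rangle$ for $h$ in the linear span $E_0$ of $\operatorname{supp}\xi$. Moreover,
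\begin{equation}\label{eq:HS}
\|A(U\cdot,\dots,U\cdot)\|_{\xi,2}=\|A\|_{HS}
\end{equation}
for every multilinear form $A$ on $\R^d$. Let $\pi_0t=0$. For $m\ge1$, let $\pi_mt$ be the coordinate vector of a point of the $m$-th net nearest to $t$, and put $t_m=\pi_mt-\pi_{m-1}t$. Then $|t_m|\le3\cdot2^{-m}$. Since $T$ is finite, there is $n$ with $\hat t=\sum_{m=1}^nt_m$ for all $t\in T$.

\emph{Step 2: smoothing.} Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\R^d$, and put
\[
\sigma_m=2^{-am},\qquad Z_t=\sum_{m=1}^n\sigma_m\langle t_m,g_m\rangle .
\]
The vector $t_m$ takes at most $\exp(C2^{ms})$ values. The usual bound for Gaussian maxima and \eqref{eq:a} give
\[
\E\max_t|Z_t|\le C\sum_m2^{-am}2^{-m}2^{ms/2}\le C.
\]
For $y\in\R^T$ let $\Theta(y)=\kappa^{-1}\log\sum_te^{\kappa y_t}$, where $\kappa=\log|T|>0$. Then $\max_t y_t\le\Theta(y)\le\max_t y_t+1$. The gradient of $\Theta$ is a probability vector, and each derivative of $\Theta$ of positive order is bounded. Therefore
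\[
f(x):=\E\,\Theta\big((t(x)+Z_t)_{t\in T}\big)
\]
is smooth on $E$ and satisfies $|x|/2-C_0\le f(x)\le|x|+C_0$, with $C_0$ independent of $(E,\xi)$.

\emph{Step 3: derivatives.} Fix $x\in E$. For $z=(z_1,\dots,z_n)\in(\R^d)^n$ put
\[
\Psi(z)=\Theta\Big(\big(t(x)+\textstyle\sum_m\sigma_m\langle t_m,z_m\rangle\big)_{t\in T}\Big),\qquad u(z)=\E\Psi(z_1+g_1,\dots,z_n+g_n).
\]
For $h\in E_0$ we have $f(x+h)=u(\sigma_1^{-1}Uh,\dots,\sigma_n^{-1}Uh)$. Write $\nabla_m$ for the gradient in $z_m$. By \eqref{eq:HS}, for $1\le i\le k$,
\[
\|D^if(x)\|_{\xi,2}\le\sum_{m_1,\dots,m_i}\frac{\|\nabla_{m_1}\cdots\nabla_{m_i}u(0)\|_{HS}}{\sigma_{m_1}\cdots\sigma_{m_i}}.
\]
Consider a term whose largest index is $m$. The vector $\nabla_m\Psi$ is a convex combination of the $\sigma_mt_m$, so its length is at most $3\sigma_m2^{-m}$. By \eqref{eq:hermite} with $\Phi=\nabla_m\Psi$ and $j=i-1$, the numerator is at most $C\sigma_m2^{-m}$. Hence the term is at most $C2^{-m}\sigma_m^{-(i-1)}$. There are at most $m^i$ such terms, so \eqref{eq:a} gives
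\[
\|D^if(x)\|_{\xi,2}\le C\sum_{m\ge1}m^k2^{-m(1-a(k-1))}\le C.
\]
Take a smooth $\psi:\R\to[0,1]$ equal to $1$ on $(-\infty,C_0+1]$ and to $0$ on $[C_0+2,\infty)$. By \eqref{eq:chain}, $\psi\circ f$ is a $(4C_0+4,C)$-bump.
\end{proof}

\begin{proposition}\label{prop:Ls}
Let $1\le s<\infty$. If $s\ge q_{k,r}$ or $s$ is an even integer, then $L^s(\Omega,\lambda)$ has $\B{k,r}$.
\end{proposition}
\begin{proof}
Let $(E,\xi)$ be given, with $E\neq\{0\}$. By Lemma \ref{lem:reweight} and dilation, it suffices to consider $\xi$ on the unit sphere. Average $\xi$ with the uniform measure on a normalized basis of $E$; this costs at most a factor $2^k$ in $M$. Choose representatives of the elements of $E$ linearly, and put $w(\omega)=(\int|h(\omega)|^sd\xi(h))^{1/s}$. Each element of $E$ is bounded by a multiple of $w$. After the isometry $x\mapsto x/w$ into $L^s(w^s\lambda)$, we may therefore assume that $\lambda$ is a probability measure, that $E\subset L^\infty$, and that
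\begin{equation}\label{eq:density}
\int|h(\omega)|^sd\xi(h)=1\quad\text{for $\lambda$-a.e. }\omega .
\end{equation}
The function $f(x)=\int(1+x^2)^{s/2}d\lambda$ is smooth on $E$. It satisfies $\|x\|_s^s\le f(x)\le(1+\|x\|_s)^s$ and
\[
|D^if(x)(h^1,\dots,h^i)|\le C\int(1+|x|)^{s-i}|h^1\cdots h^i|\,d\lambda .
\]
We claim that $\|D^if(x)\|_{\xi,r}\le C$ for $\|x\|_s\le3$ and $1\le i\le k$. For $i\le s$ this is H\"older's inequality. If $i>s$ and $s$ is even, then $D^if=0$. In the remaining case, $i>s\ge q_{k,r}\ge q_{i,r}$. Put $\theta=\frac{i-s}{s(i-1)}\in(0,1]$. Then $1-s\theta\ge0$ and $\theta+i(1-s\theta)/s=1$. For unit vectors $h^l$, H\"older's inequality gives
\[
\int\prod_l|h^l|\,d\lambda=\int\Big(\prod_l|h^l|^s\Big)^{\theta}\prod_l|h^l|^{1-s\theta}d\lambda\le\Big(\int\prod_l|h^l|^sd\lambda\Big)^\theta .
\]
By \eqref{eq:density}, the right-hand side has norm $1$ in $L^{1/\theta}(\xi^{\otimes i})$. The inequality $s\ge q_{i,r}$ is equivalent to $r\le1/\theta$, so the claim follows.

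Take a smooth $\psi:\R\to[0,1]$ equal to $1$ on $(-\infty,2^s]$ and to $0$ on $[3^s,\infty)$. By \eqref{eq:chain}, $\psi\circ f$ is a $(3,C)$-bump.
\end{proof}

\begin{proposition}\label{prop:gauss}
There is $M=M(k,r)$ such that $(E,\gamma)$ has a $(10,M)$-bump for every finite-dimensional normed space $E$ and every centered Gaussian measure $\gamma$ on $E$ with $m_r(\gamma)\le1$.
\end{proposition}
\begin{proof}
Write $\gamma$ as the law of $Jg$, with $J:\R^d\to E$ linear and $g$ standard Gaussian. Take a smooth $\phi:E\to[0,1]$ equal to $1$ for $|x|\le5$ and to $0$ for $|x|\ge6$. Put $f(x)=\E\phi(x+Jg)$. Since $\PP(|Jg|>4)\le1/4$, we have $f\ge3/4$ for $|x|\le1$ and $f\le1/4$ for $|x|\ge10$. By \eqref{eq:hermite}, $\|D^if(x)\|_{\gamma,2}\le\sqrt{i!}$. By Gaussian hypercontractivity \cite[Chapter 5]{Bogachev}, $\|L\|_{\gamma,r}\le\max\{1,r-1\}^{i/2}\|L\|_{\gamma,2}$ for scalar $i$-linear $L$. Compose $f$ with a smooth step from $0$ at $1/4$ to $1$ at $3/4$, and use \eqref{eq:chain}.
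\end{proof}

\subsection{Nonexistence of averaged bumps}
Call two real random variables $U,V$ a \emph{matched pair} if their moments of order less than $k$ agree and, for some $a>0$, both laws are supported in $[-a,a]$ and dominate a positive multiple of Lebesgue measure there. Independent copies are denoted by $U_j,V_j$.

\begin{lemma}\label{lem:pairs}
Let $L>0$.
\begin{enumerate}[(i)]
\item If $1\le u<2$, there is a matched pair of symmetric variables with $\|U\|_u\le1/L$ and $\|V\|_1\ge L$.
\item If $s\ge1$ is not an even integer, there is a matched pair with $\|U\|_s\le1/L$ and $\|V\|_s\ge L$.
\end{enumerate}
\end{lemma}
\begin{proof}
By scaling, it suffices to make the ratio of the two norms arbitrarily large.

(i) For $a\ge1$, let $P_a$ be the even polynomial of degree less than $k$ with $\int_{-1}^1P_a=0$ and $\frac12\int_{-1}^1v^jP_a(v)\,dv=a^{2-j}$ for even $j$, $2\le j<k$. It depends linearly on these bounded data, so $|P_a|\le C_k$ on $[-1,1]$. Let $\omega$ be the uniform law on $[-a,a]$, and let $a$ be so large that $\epsilon:=(C_k+1)a^{-2}<1$. Take
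\[
U\sim(1-\epsilon)\delta_0+\big(\epsilon+(1-\epsilon)a^{-2}P_a(\cdot/a)\big)\omega,\qquad V\sim\tfrac{1-\epsilon}2(\delta_{-1}+\delta_1)+\epsilon\omega .
\]
This is a matched pair. We have $\E|V|\ge1-\epsilon$, while $\E|U|^u\le\epsilon a^u\to0$ as $a\to\infty$.

(ii) The function $|v|^s$ is not a polynomial on $\R$. Hence some finitely supported signed measure annihilates the polynomials of degree less than $k$ but not $|v|^s$. Normalizing its positive and negative parts gives $U,V$ with equal moments of order less than $k$ and $\|U\|_s<\|V\|_s$. The products $U_1\cdots U_n$ and $V_1\cdots V_n$ still have matching moments, and $\|U_1\cdots U_n\|_s/\|V_1\cdots V_n\|_s\to0$. Finally, mix both laws with the same small multiple of the uniform law on an interval $[-a,a]$ containing their supports.
\end{proof}

\begin{lemma}\label{lem:lindeberg}
For each matched pair there is a constant $A$ with the following property. If $b$ is an $(R,M)$-bump on $E$ and $x_1,\dots,x_n\in E$, then
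\begin{equation}\label{eq:lind1}
\PP\Big(\Big|\sum U_jx_j\Big|\le1\Big)-\PP\Big(\Big|\sum V_jx_j\Big|<R\Big)\le A\sup_{x\in E}\sum_j|D^kb(x)(x_j,\dots,x_j)| .
\end{equation}
If $X$ has $\B{k,r}$ with constants $R,M$ and $q=q_{k,r}$, then for all $x_1,\dots,x_n\in X$ the left-hand side is at most
\begin{equation}\label{eq:lind2}
k!\,AM\Big(\sum_j|x_j|^q\Big)^{k/q}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\lambda_0,\lambda_1$ be the laws of $U,V$, and let $\lambda_\theta=(1-\theta)\lambda_0+\theta\lambda_1$. By Taylor's formula, $\int\phi\,d(\lambda_1-\lambda_0)=\int_{-a}^a\phi^{(k)}(v)w(v)\,dv$ for a bounded function $w$ and all $\phi\in C^k(\R)$. Hence there is $A$ with
\[
\Big|\int\phi\,d(\lambda_1-\lambda_0)\Big|\le A\int|\phi^{(k)}|\,d\lambda_\theta\qquad\text{for all }\theta\in[0,1].
\]
Applying this in each variable, we get
\[
\Big|\frac d{d\theta}\int b\Big(\sum_l v_lx_l\Big)d\lambda_\theta^{\otimes n}(v)\Big|\le A\int\sum_j\Big|D^kb\Big(\sum_l v_lx_l\Big)(x_j,\dots,x_j)\Big|\,d\lambda_\theta^{\otimes n}(v).
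\]
Integration in $\theta$ gives \eqref{eq:lind1}.

For the second claim, discard zero vectors. Put $\ell=(\sum|x_j|^q)^{1/q}$, $p_j=(|x_j|/\ell)^q$ and $e_j=x_j/|x_j|$. Let $b$ be a bump for $\xi=\sum p_j\delta_{e_j}$ on the span of the $x_j$. Fix $x$ and write $d_j=|D^kb(x)(e_j,\dots,e_j)|$. Keeping only the diagonal of $\xi^{\otimes k}$ gives $\sum p_j^kd_j^r\le(k!M)^r$. Since $k/q=1/r'+k/r$, H\"older's inequality gives
\[
\sum_j|x_j|^kd_j=\ell^k\sum_jp_j^{1/r'}p_j^{k/r}d_j\le k!\,M\ell^k.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:no}
Let $k\ge2$.
\begin{enumerate}[(i)]
\item If $X$ has $\B{k,r}$ and $q_{k,r}<2$, then $X$ has type $q_{k,r}$.
\item If $1\le s<q_{k,r}$ and $s$ is not an even integer, then $\ell^s$ fails $\B{k,r}$.
\item If $q=2k/(k+1)$, then $L^{q,4}(0,1)$ fails $\B{k,2}$.
\item $c_0$ fails $\B{2,1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
In each part, assume that the bump property holds with constants $R,M$.

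(i) Put $q=q_{k,r}$. Let $\tau_n$ be the best constant in the type $q$ inequality for $n$ vectors, and suppose that $\tau_n\to\infty$. For each $n$, choose $x_1,\dots,x_n$ with $\E|\sum\varepsilon_jx_j|=1$ and $(\sum|x_j|^q)^{1/q}\le2/\tau_n$. Take the pair of Lemma \ref{lem:pairs}(i) with $u=q$ and $L=4R$. By symmetry and Jensen's inequality,
\[
\E\Big|\sum U_jx_j\Big|\le\tau_n\E\Big(\sum|U_j|^q|x_j|^q\Big)^{1/q}\le2\|U\|_q\le\tfrac12,\qquad \E\Big|\sum V_jx_j\Big|\ge\|V\|_1\ge4R .
\]
By the Efron--Stein inequality, the variance of $|\sum V_jx_j|$ is at most $\E V^2\sum|x_j|^2$, which tends to $0$. So the left-hand side of \eqref{eq:lind1} is at least $\frac12-o(1)$, whereas \eqref{eq:lind2} tends to $0$. This is a contradiction.

(ii) Take the pair of Lemma \ref{lem:pairs}(ii) with $L=2R$, and let $x_j=n^{-1/s}e_j$, $j\le n$, where the $e_j$ are the unit vectors. By the law of large numbers, the left-hand side of \eqref{eq:lind1} tends to $1$. But \eqref{eq:lind2} equals $Cn^{k(1/q_{k,r}-1/s)}$, which tends to $0$.

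(iii) The norm of $X=L^{q,4}(0,1)$ is equivalent to $(\int_0^1(t^{1/q}x^*(t))^4dt/t)^{1/4}$, where $x^*$ is the decreasing rearrangement of $|x|$. Fix $u\in(q,2)$. The inclusions $L^u\subset X\subset L^1$ are continuous.

Given $N$, partition $(0,1)$ into intervals so that, for each level $l=1,\dots,N$, there are $2^l$ intervals of length $a_l=2^{-l}/N$. Let $E$ be the span of their indicators. Choose an interval $I_l$ of each level uniformly at random, independently of the signs $\varepsilon_l$, and let $\xi$ be the law of
\[
h=cN^{-1/4}\sum_{l=1}^N\varepsilon_la_l^{-1/q}1_{I_l}.
\]
The rearrangement $h^*$ takes the value $cN^{-1/4}a_l^{-1/q}$ only within $(0,2a_l]$. Hence
\[
|h|_X^4\le Cc^4N^{-1}\sum_{l=1}^Na_l^{-4/q}(2a_l)^{4/q}\le1
\]
for some $c>0$ independent of $N$. The coefficients of the functions $1_I$ in $h$ are orthogonal random variables. For $I$ of level $l$, the second moment is $c^2N^{-1/2}a_l^{-2/q}2^{-l}=c^2N^{1/2}|I|^{-1/k}$. So every $k$-linear form $Q$ on $E$ satisfies
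\[
\|Q\|_{\xi,2}^2\ge c^{2k}N^{k/2}\sum_I|I|^{-1}Q(1_I,\dots,1_I)^2\ge c^{2k}N^{k/2}\Big(\sum_I|Q(1_I,\dots,1_I)|\Big)^2 .
\]
Apply \eqref{eq:lind1} to a bump for $(E,\xi)$, the vectors $1_I$, and the pair of Lemma \ref{lem:pairs}(i) with $L$ fixed. The right-hand side is $O(N^{-k/4})$. Since $|I|\le1/N$, we have $\|\sum U_I1_I\|_u\to\|U\|_u$ and $\|\sum V_I1_I\|_1\to\|V\|_1$ in probability. If $L$ is large enough, the left-hand side therefore tends to $1$, a contradiction.

(iv) Every finite-dimensional normed space embeds into $c_0$ with distortion at most $2$. So $(2R,M)$-bumps, for $k=2$ and $r=1$, exist on all such spaces.

By Carath\'eodory's theorem, there is a probability measure $\xi$ on $\{-1,1\}^n$ whose support $\Sigma$ has at most $(n+1)^4$ points and whose mixed moments up to order $4$ are those of the uniform measure. Let $E$ be $\R^n$ with unit ball $\operatorname{conv}(\Sigma\cup-\Sigma)$. Then $m_1(\xi)\le1$. A linear form $\ell$ satisfies $\|\ell\|_{\xi,4}^4\le3\|\ell\|_{\xi,2}^4$, so H\"older's inequality gives $\|\ell\|_{\xi,2}\le\sqrt3\|\ell\|_{\xi,1}$. For a bilinear form $Q(h,h')$, Minkowski's integral inequality then yields
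\[
\|Q\|_{HS}=\|Q\|_{\xi,2}\le\sqrt3\,\|Q\|_{L^2_h(L^1_{h'})}\le\sqrt3\,\|Q\|_{L^1_{h'}(L^2_h)}\le3\|Q\|_{\xi,1}.
\]
A bump $b$ for $(E,\xi)$ thus satisfies $|\Delta b|\le\sqrt n\|D^2b\|_{HS}\le6M\sqrt n$. Let $g$ be standard Gaussian and $\sigma=n^{-1/3}$. By the heat equation,
\[
|\E b(\sigma g)-1|\le3M\sigma^2\sqrt n\to0 .
\]
On the other hand, $|g|_E\ge\langle g,g\rangle/\max_{h\in\Sigma}|\langle g,h\rangle|$, and this maximum has expectation at most $C\sqrt{n\log n}$. Hence $|\sigma g|_E\to\infty$ in probability, and $\E b(\sigma g)\to0$. This is a contradiction.
\end{proof}

\subsection{A dual formulation}
\begin{lemma}\label{lem:dual}
Suppose that $Z$ fails $\B{k,r}$, and let $0<\epsilon<1\le\rho$. There are a finite-dimensional subspace $E\subset Z$, a measure $\zeta\in\mathcal P_r(E)$ with $m_r(\zeta)\le1$, and probability measures $\alpha,\beta,\tau$ on $E$, supported in $\{|x|\le\epsilon\}$, $\{\rho\le|x|\le2\rho\}$ and $\{|x|\le2\rho\}$ respectively, such that
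\[
\Big|\int G\,d\alpha-\int G\,d\beta\Big|\le\epsilon\int[G]_\zeta\,d\tau\qquad\text{for all }G\in C^k(E).
\]
\end{lemma}
\begin{proof}
Fix $(E,\zeta)$ with $E\ne\{0\}$, and suppose that no such triple exists. The triples with the stated supports form a compact convex set in the weak topology. The expression $\int G\,d\alpha-\int G\,d\beta-\epsilon\int[G]_\zeta d\tau$ is affine and continuous in the triple. It is concave and positively homogeneous in $G$, and its supremum over $G$ is $+\infty$ for each triple. By the minimax theorem \cite{Fan}, a single $G$ makes it positive for all triples. That is,
\[
\min_{|x|\le\epsilon}G-c>\epsilon\max_{|x|\le2\rho}[G]_\zeta,\qquad\text{where }c:=\max_{\rho\le|x|\le2\rho}G .
\]
Scale $G$ so that the left-hand side equals $1$. Fix a smooth $\psi:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define $b_0=\psi(G-c)$ for $|x|<2\rho$ and $b_0=0$ for $|x|>\rho$; the two definitions agree on the overlap. By \eqref{eq:chain}, $b_0(\epsilon\,\cdot)$ is a $(\rho/\epsilon,M)$-bump for $(E,\zeta)$, with $M$ depending only on $k$ and $\epsilon$. Since $Z$ fails $\B{k,r}$, this cannot happen for every $(E,\zeta)$.
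\end{proof}

\section{Proofs of Universal Approximation Theorems}\label{app:proofs}
\begin{proof}[Proof of Lemma \ref{lem:EDA}]
Let $G=\mathcal D\circ f\circ\mathcal E$ have finite norm. Put $\chi_n(x)=\psi(\mathcal Ex/n)$, where $\psi\in C_c^\infty(\R^N)$ equals $1$ near $0$. Then $\chi_nG\in C^k_{b,Cyl}$. The function $[G-\chi_nG]_\xi$ tends to $0$ pointwise and is at most $C[G]_\xi$ by \eqref{eq:leibniz}. So $\chi_nG\to G$.

Next, $[\mathcal D\circ f\circ\mathcal E]_\xi(x)\le C_{\mathcal D,\mathcal E,\xi}\sum_i\|D^if(\mathcal Ex)\|$ for every $f$. Assumption \ref{ass:net} with $\nu'=\mathcal E_\#\nu$ therefore shows that each element of $C^k_{b,Cyl}$ is a limit of EDAs with the same encoder and decoder. This proves the first claim.

It remains to perturb $\mathcal E$ and $\mathcal D$ for a fixed $f\in C^k_b$. The map depends continuously on $\mathcal D$. By the Mackey--Arens theorem, the dual of $X^*$ with the topology of compact convergence is $X$. Hence $\Gamma$ is dense in that topology. Take increasing compact sets $K_n$ exhausting $\nu$, and encoders $\mathcal E_n$ with components in $\Gamma$ such that $|\mathcal E_n-\mathcal E|\le1/n$ on $K_n\cup K_\xi$. By Lemma \ref{lem:reweight}, $[\mathcal D\circ f\circ\mathcal E_n-\mathcal D\circ f\circ\mathcal E]_\xi$ is uniformly bounded and tends to $0$ $\nu$-a.e. Dominated convergence concludes the proof.
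\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fail}]
\emph{Step 1: subspaces.} Put $\epsilon_m=2^{-(k+1)m-4}$. Following Mazur's construction of basic sequences, we choose data $(E_m,\zeta_m,\alpha_m,\beta_m,\tau_m)$ as in Lemma \ref{lem:dual}, with $\epsilon=\epsilon_m$ and $\rho=m$, and finite sets $T_m\subset B_{X^*}$ such that
\begin{equation}\label{eq:Tm}
\max_{t\in T_m}t(x)\ge|x|/4\quad(x\in E_m),\qquad t|_{E_j}=0\quad(t\in T_m,\ j\ne m).
\end{equation}
Suppose this is done for indices below $m$, and let $V=E_1+\dots+E_{m-1}$. Take a finite set $\Gamma_m\subset B_{X^*}$ with $\max_{t\in\Gamma_m}t(v)\ge|v|/2$ on $V$. Let $Z$ be the common kernel of $\Gamma_m\cup T_1\cup\dots\cup T_{m-1}$. By Lemma \ref{lem:elem}(iii), $Z$ fails $\B{k,r}$, so Lemma \ref{lem:dual} provides the data with $E_m\subset Z$. For $x\in E_m$ and $v\in V$ we have $|x+v|\ge|v|/2$, and hence $|x|\le3|x+v|$. The Hahn--Banach theorem and compactness of the unit sphere of $E_m$ give a finite set $T_m\subset B_{X^*}$ that annihilates $V$ and satisfies the first part of \eqref{eq:Tm}.

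\emph{Step 2: measures.} Let $\xi=\sum_{m\ge1}2^{-m}\zeta_m$. Then $m_r(\xi)\le1$ and $[G]_{\zeta_m}\le2^{km}[G]_\xi$. By Lemma \ref{lem:reweight}, we may replace $\xi$ by a compactly supported measure with the same seminorms.

Let $A_m\sim\alpha_m$, $B_m\sim\beta_m$, $C_m\sim\tau_m$, $m\ge1$, be independent, and put
\[
S=\sum_{m}A_m,\quad S_m=S-A_m+B_m,\quad W_m=S_m-A_{m+1}+C_{m+1},\quad W_m'=S_{m+1}-A_m+C_m .
\]
Then $|S|\le1/16$, and the other vectors have norm $O(m)$. So
\[
\nu:=\operatorname{law}(S)+\operatorname{law}(S_1)+\sum_{m\ge1}2^{-m}\big(\operatorname{law}(W_m)+\operatorname{law}(W'_m)\big)
\]
is finite and has moments of all orders.

Let $G\in C^k_B(X,\R)$ have $[G]_\xi$ bounded. If $\Xi$ is a random vector independent of $(A_j,B_j,C_j)$, then Lemma \ref{lem:dual}, applied conditionally to $G(\Xi+\cdot)|_{E_j}$, gives
\begin{equation}\label{eq:swap}
|\E G(\Xi+A_j)-\E G(\Xi+B_j)|\le2^{-j}\,\E[G]_\xi(\Xi+C_j).
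\end{equation}
With $j=m$ and $\Xi=S-A_m$, this shows that $\E G(S_m)\to\E G(S)$. Also, replacing $A_{m+1}$ by $B_{m+1}$ in $S_m$ produces the same vector as replacing $A_m$ by $B_m$ in $S_{m+1}$. Two applications of \eqref{eq:swap} therefore give
\[
|\E G(S_m)-\E G(S_{m+1})|\le2^{-m}\,\E\big([G]_\xi(W_m)+[G]_\xi(W_m')\big).
\]
Summing over $m$, we obtain
\begin{equation}\label{eq:tele}
|\E G(S_1)-\E G(S)|\le\sum_{m\ge1}2^{-m}\,\E\big([G]_\xi(W_m)+[G]_\xi(W_m')\big).
\end{equation}

\emph{Step 3: the target.} Take a smooth $\psi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/8]$ and to $0$ on $[1/5,\infty)$. Define
\[
F(x)=\prod_{m\ge1}\prod_{t\in T_m}\psi\big(t(x)/m\big).
\]
On a ball of radius $\rho$ about $0$, the factors with $m\ge8\rho$ equal $1$. So $F$ is $C^\infty$ and (i) holds.

Since $|S|\le1/16$, we have $F=1$ near $S$. By \eqref{eq:Tm}, each $t\in T_m$ takes the value $t(B_m)$ at $S_m$, at $W_m$ and, if $m\geq2$, at $W'_{m-1}$. For some $t\in T_m$ this value is at least $m/4$. Hence, almost surely, $F$ vanishes near $S_1$ and near all the $W_m$ and $W_m'$. This proves (ii), and it allows us to replace $[G]_\xi$ by $[F-G]_\xi$ in \eqref{eq:tele}. Therefore
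\[
1\le|1-\E G(S)|+|\E G(S)-\E G(S_1)|+|\E G(S_1)|\le\int[F-G]_\xi\,d\nu,
\]
which is (iii).

Finally, take $y\in Y$ and $y^*\in Y^*$ with $y^*(y)=1$. Applying $y^*$, (iii) and H\"older's inequality, we see that $Fy$ is not in the closure of $C^k_{b,Cyl}(X,Y)$ for any $p$. Lemma \ref{lem:EDA} gives the last claim.
\end{proof}

The positive results rest on the next proposition. Its cutoffs reduce the problem to a compact set, which is why neither BAP nor bounds on $F$ are needed.

\begin{proposition}\label{prop:dense}
Let $X$ have AP and let $\xi\in\mathcal P_r(X)$. Suppose there are $R,M$ such that $(U(X),U_\#\xi)$ has an $(R,M)$-bump for every finite-rank operator $U:X\to X$ with $\|U\|_{\xi,r}\le1$. Then EDAs are dense in $C^{k;p,r}_{\nu,\xi}(X,Y)$ for all $Y,p,\nu$.
\end{proposition}
\begin{proof}
Let $F\in C^{k;p,r}_{\nu,\xi}(X,Y)$ and $\epsilon>0$.

\emph{Step 1: two compact sets.} Choose a compact set $K_0$ with $\int_{X\setminus K_0}[F]_\xi^pd\nu\le\epsilon^p$. By AP there are $c>0$ and finite-rank operators $S_l$, $l\ge1$, such that $T_0:=cI$ and $T_l:=l(I-S_l)$ satisfy
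\[
|T_lx|\le2^{-l-2}\qquad(x\in K_0\cup K_\xi,\ l\ge0).
\]
Put
\[
K=\{x\in X:|T_lx|\le2R\text{ for all }l\ge0\}.
\]
This set is closed and bounded. For each $l\ge1$ it lies within distance $2R/l$ of the relatively compact set $S_l(K)$. Hence $K$ is compact.

\emph{Step 2: approximation on $K$.} By Theorem \ref{th:co} with $K'=K_\xi$, there is a cylindrical map $G=\mathcal D\circ f\circ\mathcal E$ with $[F-G]_\xi\le\epsilon$ on $K$. Multiplying $f$ by a smooth compactly supported function equal to $1$ near $\mathcal E(K)$, we may assume that $G\in C^k_{b,Cyl}(X,Y)$. Then $[F-G]_\xi\in L^p(\nu)$. By inner regularity, there is a compact set $K_1\subset X\setminus K$ with
\[
\int_{X\setminus(K\cup K_1)}[F-G]_\xi^p\,d\nu\le\epsilon^p .
\]

\emph{Step 3: a cylindrical cutoff.} The open sets $\{|T_lx|>2R\}$ cover $K_1$, so those with $l\le n$ do, for some $n$. By AP, choose finite-rank operators $U_0,\dots,U_n$ with
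\[
|U_lx-T_lx|\le2^{-l-2}\qquad(x\in K_0\cup K_1\cup K_\xi).
\]
By Lemma \ref{lem:reweight}, $\|2^lU_l\|_{\xi,r}\le1$. Let $b_l$ be an $(R,M)$-bump for $(U_l(X),\zeta_l)$, where $\zeta_l=(2^lU_l)_\#\xi$, and put
\[
\chi=\prod_{l=0}^nb_l\circ U_l\in C^k_{b,Cyl}(X,\R).
\]
We have $\|D^i(b_l\circ U_l)(x)\|_{\xi,r}=2^{-li}\|D^ib_l(U_lx)\|_{\zeta_l,r}$. So $[b_l\circ U_l]_\xi\le1+2^{-l}M$, and \eqref{eq:leibniz} gives $[\chi]_\xi\le e^{2M}$ on all of $X$.

On $K_0$ we have $|U_lx|\le1/2$ for every $l\le n$, so $\chi=1$ near $K_0$. Each $x\in K_1$ satisfies $|U_lx|>2R-1/4>R$ for some $l\le n$, so $\chi=0$ near $K_1$.

\emph{Step 4: conclusion.} Write $F-\chi G=(1-\chi)F+\chi(F-G)$. By \eqref{eq:leibniz},
\[
[F-\chi G]_\xi\le(1+e^{2M})\,1_{X\setminus K_0}[F]_\xi+e^{2M}\,1_{X\setminus K_1}[F-G]_\xi .
\]
The $L^p(\nu)$ norm of the right-hand side is at most $\big(1+2e^{2M}+e^{2M}\nu(X)^{1/p}\big)\epsilon$. Since $\chi G\in C^k_{b,Cyl}(X,Y)$ and $\epsilon$ is arbitrary, Lemma \ref{lem:EDA} completes the proof.
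\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Proposition \ref{prop:dense} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is trivial. By Theorem \ref{th:fail}, (c) implies $\B{k,r}$.

That (c) implies AP is \cite[Example D.16]{deFeo}; we include a short argument. If $X$ fails AP, Grothendieck's criterion \cite[Theorem 1.e.4]{LT} gives unit vectors $x_n$ and functionals $x_n^*$ such that
\[
\sum|x_n^*|=1,\qquad \sum x_n^*(x)x_n=0\ \text{ for all }x,\qquad \delta:=\Big|\sum x_n^*(x_n)\Big|>0.
\]
Put $\xi=\sum|x_n^*|\delta_{x_n}$. Every finite-rank operator $T$ satisfies $\sum x_n^*(Tx_n)=0$, and hence $\|I-T\|_{\xi,r}\ge\|I-T\|_{\xi,1}\ge\delta$. The derivatives of an EDA have finite rank. So the identity map is not a limit of EDAs when $\nu$ is the Dirac mass at $0$.

The last claim follows from Lemma \ref{lem:elem}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:type}]
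We use Theorem \ref{th:main}. Part (i) follows from Proposition \ref{prop:type} and Lemma \ref{lem:elem}(i). Part (ii) is Proposition \ref{prop:no}(i). Part (iii) follows from Propositions \ref{prop:Ls} and \ref{prop:no}(iii). Here $L^{q,4}$ has type $q$ for $1<q<2$ by \cite{Creekmore}, and both spaces have AP because the dyadic conditional expectations converge strongly to the identity. The last claim holds because $2k/(k+1)$ increases to $2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:spaces}]
The spaces $L^s$ and $C(\Omega)$ have AP, which settles $k=1$, since $q_{1,r}=1$. Let $k\ge2$. An infinite-dimensional $L^s$ space contains $\ell^s$ isometrically, and $C(\Omega)$ contains $c_0$ isometrically. Now combine Theorem \ref{th:main} with Proposition \ref{prop:Ls}, Proposition \ref{prop:no}(ii),(iv) and Lemma \ref{lem:elem}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gauss}]
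Linear images of $\gamma$ are centered Gaussian measures. So Proposition \ref{prop:gauss} verifies the hypothesis of Proposition \ref{prop:dense}.
\end{proof}

\end{document}
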